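# Optimal Decisions from Heterogeneous Data: Stratification, Forecasting and Non-Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data-driven decisions when every observation may come from a different source, chosen in view of the past from a convex set that depends on an unknown parameter. Rules are compared by their upper confidence bounds under the exponential risk constraint of Salač, Kupper and Sutter, but all measurable functions of the raw data may compete. We assume compact spaces and a continuous robust relative entropy, which covers norm balls on finite alphabets and Wasserstein balls. We prove a Laplace principle for arbitrary functions of the sample. It implies that every feasible rule is dominated, uniformly over data sets and up to a vanishing error, by a distributionally robust rule that first sorts the observations into strata according to their past. One such rule is asymptotically optimal in all stationary and all slowly drifting environments. Over unrestricted environments, either pooling the data is optimal or every feasible rule is strictly dominated. On finite alphabets with full support, pooling is optimal for all objectives exactly when the likelihood factorizes. Under a strict convexity condition, a class of environments admits optimal rules for all objectives exactly when it can be forecast.

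## 1 Introduction

Consider the problem $\min_{x\in\mathcal X}c(x,\theta)$, in which the parameter $\theta$ must be inferred from observations $\xi_1,\dots,\xi_n$. A data-driven rule returns a decision $X_n$ and an upper confidence bound $u_n$ on $g(X_n,\theta)$. Typically $g$ is the cost $c$ or the regret $\mathsf{Regret}(x,\theta)=c(x,\theta)-\min_y c(y,\theta)$. Salač, Kupper and Sutter (2025) ask for the smallest bound subject to an asymptotic risk constraint such as

$$\limsup_{n\to\infty}\frac1n\log\overline{\mathbb E}_\theta\Big[\exp\big(n\,\ell(g(X_n,\theta)-u_n)\big)\Big]\le -r,\qquad\forall\theta\in\Theta.\tag{1.1}$$

Here $\ell$ is a penalty function, $r>0$, and $\overline{\mathbb E}_\theta$ is the largest expectation over the data laws compatible with $\theta$. They fix a statistic $Z_n$ that satisfies a Laplace principle with rate function $\mathcal I_\theta$. Under regularity assumptions, they show that the best continuous function of $Z_n$ is obtained by solving

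$$\min_{x\in\mathcal X}\max_{\theta\in\Theta}\big\{g(x,\theta)-\ell^{-1}(\mathcal I_\theta(Z_n)-r)\big\}.\tag{1.2}$$

This leaves the choice of the statistic open. The choice matters for heterogeneous data, which are the reason for admitting an upper expectation in (1.1). Suppose that the law of each observation, given its predecessors, is only known to lie in a set $B_\theta$. The obvious statistic pools the sample into its empirical measure. Now let $B_\theta=[\theta-R,\theta+R]$ be a set of Bernoulli parameters, and let the two halves of the sample have frequencies $\frac12-R$ and $\frac12+R$. Together the halves identify $\theta=\frac12$, whereas the pooled frequency is compatible with an interval of length $2R$. Any pattern in the order of the data might be exploited in this way, so it is unclear what a good rule looks like and whether a best one exists.

We answer both questions for source sets satisfying Assumption 2.1. Asymptotically, the only useful way to exploit the order of the data is to assign each observation to a stratum before seeing it, and then to solve (1.2) with the rate function averaged over the strata. The search for an optimal rule thereby becomes a forecasting problem.

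**Related work.** The optimality of distributionally robust optimization under exponential guarantees was discovered by Van Parys, Mohajerin Esfahani and Kuhn (2021) for i.i.d. data. Sutter, Van Parys and Kuhn (2024) prove optimality among functions of the raw data for exponential families whose sufficient statistic satisfies a large deviation principle. This is the closest precedent for our results. Van Parys (2024) and Bennouna, Van Parys and Lucas (2022) derive optimal formulations for noisy and corrupted samples, based on the empirical measure. Besbes, Ma and Mouchtaki (2022) let independent observations come from different laws in a ball. They study the worst-case regret of policies that depend on the empirical measure, whereas we compare arbitrary rules in each environment separately. Rychener et al. (2024) treat several sources with known labels.

Our model is independence in the sense of Peng (2019), as in Example 3.1 of Salač et al. (2025). Lacker (2020) proves Sanov's theorem for it, together with a superhedging representation in the tradition of Ville (1939). That representation is the first step in our proof of Theorem 2.3. Related testing results include the worst-case exponents of Brandão et al. (2020) and the instance-optimal robust tests of Saha and Ramdas (2026).

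Several tools come from the theory of prediction. Frequencies along predictably selected subsequences underlie calibration (Dawid 1985), and Fierens, Rêgo and Fine (2009) use them to estimate sets of measures. The link between selection rules and betting with finitely many stakes appears in Ambos-Spies et al. (1996). Foster and Hart (2023) improve on several forecasters by joining their bins. Prediction from growing contexts is classical (Algoet 1992).

**Contribution.** Under Assumption 2.1 we prove the following.

1. The Laplace principle holds for every measurable function of the sample, once one minimizes over stratifications (Theorem 2.3). Consequently, stratified rules dominate all feasible rules on every data set, up to a vanishing error (Theorem 2.4).

2. We identify the smallest asymptotic bound attainable in any given environment. One explicit statistic, which does not depend on the source sets or on the decision problem, attains it in all stationary and all slowly drifting environments (Theorem 2.6).

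3. We determine when optimal rules exist. Over all environments, either pooling is optimal or no rule is even Pareto optimal (Theorem 3.1). Under a strict convexity condition, existence on a class of environments for all objectives is equivalent to forecastability (Theorem 3.2). For closed shift-invariant sets of schedules of finitely many sources, this means zero topological entropy (Corollary 3.3).

4. For finitely many sources, we compute the largest exponential number of schedules on which a feasible rule can certify a given level. The rule in item 2 attains this number at all levels at once, up to an arbitrarily small increase of the level (Theorem 3.4).

**Structure.** Section 2 states the problem and gives the optimal rule. Section 3 treats general classes of environments, and Section 4 gives examples. The proofs are in Section 5 and the Appendix.

**Notation.** We write $\mathcal M_1(Y)$ for the Borel probability measures on $Y$ with the weak topology, $\mathrm{KL}$ for relative entropy, and $\xi_{<k}=(\xi_1,\dots,\xi_{k-1})$. The sample space $\Xi$ is a compact metric space, and $\Delta=\mathcal M_1(\Xi)$. We metrize $\Delta$ by the norm $\|\nu\|=\sum_{i\ge1}2^{-i}|\int\chi_i\,d\nu|$, where $(\chi_i)$ is dense in the unit ball of $\mathcal C(\Xi)$. The compact space $\mathcal Z=\mathcal M_1(\Delta)$ carries the associated 1-Wasserstein metric $\mathsf w$. The barycenter of $z\in\mathcal Z$ is $\bar z\in\Delta$.

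## 2 Problem Statement and Main Results

Let $\Theta$ be a compact metric space. For each $\theta\in\Theta$, let $B_\theta\subseteq\Delta$ be a non-empty closed convex set of *sources*. The robust relative entropy

$$D_\theta(p)=\min_{q\in B_\theta}\mathrm{KL}(p\,|\,q)$$

is convex in $p$ and vanishes exactly on $B_\theta$. The following assumption is in force throughout.

**Assumption 2.1 (Regularity).** The map $(\theta,p)\mapsto D_\theta(p)$ is finite and continuous on $\Theta\times\Delta$.

It holds for norm balls on finite alphabets and for Wasserstein balls of positive radius (Proposition 4.1).

For a law $P$ on $\Xi^{\mathbb N}$, let $p_k=p_k(\xi_{<k})$ be a Borel version of the conditional law of $\xi_k$ given $\xi_{<k}$. Define

$$\mathcal P_\theta=\{P: p_k\in B_\theta\ P\text{-a.s. for all }k\},\qquad \overline{\mathbb E}_\theta=\sup_{P\in\mathcal P_\theta}\mathbb E_P,\qquad\mathcal P=\bigcup_{\theta}\mathcal P_\theta .$$

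We call the elements of $\mathcal P$ *environments*.

### 2.1 Problem statement

A *decision problem* consists of a compact metric space $\mathcal X$, a continuous objective $g:\mathcal X\times\Theta\to\mathbb R$, an increasing continuous bijection $\ell:\mathbb R\to\mathbb R$ with $\ell(0)=0$, and a rate $r>0$. A *rule* is any sequence of Borel maps $(X_n,u_n):\Xi^n\to\mathcal X\times\mathbb R$. It is *feasible* if it satisfies (1.1).

For a class $\mathcal Q\subseteq\mathcal P$, write $u\preceq_{\mathcal Q}u'$ if

$$\limsup_{n\to\infty}\,(u_n-u_n')\le0\qquad P\text{-a.s. for every }P\in\mathcal Q .$$

A feasible rule $(X,u)$ is *optimal on $\mathcal Q$*, or Pareto dominant, if $u\preceq_{\mathcal Q}u'$ for every feasible rule $(X',u')$. It is *Pareto optimal on $\mathcal Q$* if $u'\preceq_{\mathcal Q}u$ implies $u\preceq_{\mathcal Q}u'$ for every feasible rule $(X',u')$. The class $\mathcal Q$ only specifies where performance is compared. Feasibility always protects against all environments.

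### 2.2 A Laplace principle for the raw data

**Definition 2.2 (Stratification).** A *stratification* with $M$ strata is a list $\sigma=(\sigma_1,\dots,\sigma_n)$ of Borel maps $\sigma_k:\Xi^{k-1}\to\{1,\dots,M\}$. Observation $\xi_k$ is assigned to stratum $\sigma_k(\xi_{<k})$. If stratum $a$ receives $N_a$ observations with empirical measure $\hat p_a$, we set

$$Z_n^\sigma=\sum_{a:\,N_a>0}\frac{N_a}{n}\,\delta_{\hat p_a}\in\mathcal Z .$$

A *scheme* specifies, for each $n$, a stratification with $M_n=o(n)$ strata.

The associated rate function is

$$\mathcal I_\theta(z)=\int_\Delta D_\theta(p)\,z(dp),\qquad z\in\mathcal Z .$$

It is jointly continuous. By convexity of $D_\theta$, refining a stratification can only increase $\mathcal I_\theta(Z^\sigma_n)$.

**Theorem 2.3 (Laplace principle).** Let Assumption 2.1 hold. For every $\varepsilon>0$ there is $K\in\mathbb N$ such that the following holds for all $n\in\mathbb N$, all $\theta\in\Theta$ and all Borel functions $F:\Xi^n\to[-\infty,\infty)$. Put

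$$\Lambda=\frac1n\log\overline{\mathbb E}_\theta\big[e^{nF}\big],\qquad S(\sigma)=\sup_{\xi\in\Xi^n}\big\{F(\xi)-\mathcal I_\theta(Z_n^\sigma(\xi))\big\}.$$

(a) Every stratification with $M$ strata satisfies $\Lambda\le S(\sigma)+\varepsilon+\frac Mn\log K$.

(b) Some stratification with $K$ strata satisfies $S(\sigma)\le\Lambda+\varepsilon$.

Thus $\Lambda=\inf_\sigma S(\sigma)+o(1)$ uniformly in $F$ and $\theta$, where the infimum is over stratifications with $M_n$ strata, $M_n\to\infty$ and $M_n=o(n)$. The function $F$ need not be symmetric or continuous, and $K$ depends on neither $F$ nor $n$.

### 2.3 Optimal decision

Define the continuous functions

$$G(x,z)=\max_{\theta\in\Theta}\big\{g(x,\theta)-\ell^{-1}(\mathcal I_\theta(z)-r)\big\},\qquad u^\star(z)=\min_{x\in\mathcal X}G(x,z),$$

and let $X^\star(z)$ be a Borel selection of minimizers. A scheme $\sigma$ defines the *stratified rule* $(X^\star(Z_n^\sigma),u^\star(Z_n^\sigma))$. A single stratum gives the *pooled rule*, which is (1.2) for the empirical measure and the rate function $D_\theta$.

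**Theorem 2.4 (Completeness of stratified rules).** Let Assumption 2.1 hold, and fix a decision problem.

(a) Every stratified rule is feasible.

(b) For every $\varepsilon>0$ there is $M\in\mathbb N$ with the following property. For every feasible rule $(X,u)$ and all sufficiently large $n$, some stratification $\sigma$ with $M$ strata satisfies

$$u^\star(Z_n^\sigma)\le G(X_n,Z_n^\sigma)\le u_n+\varepsilon\qquad\text{everywhere on }\Xi^n.\tag{2.1}$$

Consequently, for every feasible rule there is a scheme satisfying (2.1) for large $n$ with $\varepsilon=\varepsilon_n\to0$. Its number of strata can be made to grow arbitrarily slowly.

**Remark 2.5 (Finite samples).** Fix $n$ and a stratification with $M$ strata. If $r$ is replaced by $r+\varepsilon+\frac Mn\log K$ in the definition of $G$, the proof of part (a) shows that the upper expectation in (1.1) is at most $e^{-nr}$ at that sample size, for every $\theta$.

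It remains to choose the strata. Take successively refining finite Borel partitions $\Pi_j$ of $\Xi$ whose mesh tends to zero. Choose $j_n\to\infty$ with $j_n+|\Pi_{j_n}|^{j_n}=o(n)$. The *context scheme* $\sigma^\circ$ classifies $\xi_k$ according to the cells of $\Pi_{j_n}$ that contain $\xi_{k-j_n},\dots,\xi_{k-1}$. The first $j_n$ observations form one extra stratum. We call the resulting rule the *context rule*. On a finite alphabet, it groups the observations by the word that precedes them.

The relevant feature of an environment $P$ is the empirical distribution of its conditional laws,

$$\mu_n^P=\frac1n\sum_{k=1}^n\delta_{p_k}\in\mathcal Z .$$

We call $P$ *slowly drifting* if $\frac1n\sum_{k\le n}\|p_{k+1}-p_k\|\to0$ almost surely.

**Theorem 2.6 (Optimal decision).** Let Assumption 2.1 hold, and fix a decision problem.

(a) For every feasible rule and every $P\in\mathcal P$, almost surely

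$$\liminf_{n\to\infty}\big(u_n-u^\star(\mu_n^P)\big)\ \ge\ \liminf_{n\to\infty}\big(u_n-G(X_n,\mu_n^P)\big)\ \ge\ 0 .$$

For each single $P$, some stratified rule satisfies $u_n-u^\star(\mu_n^P)\to0$ almost surely.

(b) If $P\in\mathcal P$ is stationary or slowly drifting, then $\mathsf w(Z_n^{\sigma^\circ},\mu_n^P)\to0$ almost surely. Hence the context rule is optimal on the class of all these environments.

(c) If $P\in\mathcal P$ is stationary and ergodic, then $\mu_n^P\to\mu^P$ almost surely. Here $\mu^P$ is the law of $P(\xi_0\in\cdot\mid\xi_{-1},\xi_{-2},\dots)$ under the two-sided extension of $P$.

No mixing condition is needed. Part (b) covers sources in $B_\theta$ selected by any hidden stationary process, because convexity keeps the conditional laws in $B_\theta$. The limit $\mu^P$ is the predictive analogue of the measure of Blackwell (1957).

### 2.4 Consistency

Suppose that $\mathcal X$ is convex and $g$ is strictly convex in $x$, so that $X^\star$ is unique. Let $P\in\mathcal P_\theta$ be stationary and ergodic. By Theorem 2.6, every rule that is optimal on a class containing $P$ satisfies $G(X_n,\mu^P)\to u^\star(\mu^P)$, and hence $X_n\to X^\star(\mu^P)$, almost surely. All optimal rules therefore have the same limiting regret, or consistency gap, $\mathsf{Regret}(X^\star(\mu^P),\theta)$. Section 4.3 shows that stratification can remove a consistency gap caused by pooling.

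## 3 Existence of Optimal Decisions in General Environments

### 3.1 Unrestricted environments

The largest loss caused by pooling is

$$\gamma=\sup\big\{u^\star(\delta_{\bar z})-u^\star(z):\ \theta\in\Theta,\ z\in\mathcal M_1(B_\theta)\big\}\ \ge 0 .$$

For finite $\Xi$, call the heterogeneity *ignorable* if there are strictly positive vectors $L_\theta$ and a set $\mathsf B\subseteq[0,\infty)^\Xi$, independent of $\theta$, such that

$$B_\theta=\{L_\theta\, b:\ b\in\mathsf B\}\qquad\forall\theta\in\Theta,$$

where products are componentwise. This is the likelihood factorization familiar from the theory of coarse data (Heitjan and Rubin 1991).

**Theorem 3.1 (Dichotomy).** Let Assumption 2.1 hold.

(a) If $\gamma=0$, the pooled rule is optimal on $\mathcal P$.

(b) Let $0<\gamma'<\gamma$. For every feasible rule $(X,u)$ there are a feasible rule $(X',u')$ and a product law $P\in\mathcal P$ such that

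$$u'_n\le u_n\ \text{ everywhere},\qquad\liminf_{n\to\infty}(u_n-u_n')\ge\gamma'\quad P\text{-a.s.}$$

In particular, if $\gamma>0$, then no rule is Pareto optimal on $\mathcal P$.

(c) Let $\Xi$ be finite, and let every $B_\theta$ contain a strictly positive vector. Fix $\mathcal X$, $\ell$ and $r$. Then $\gamma=0$ for every objective $g$ if and only if the heterogeneity is ignorable.

Proposition 4.2 shows that alternative (b) occurs for ordinary regret problems when the source sets are balls.

### 3.2 Optimality and forecasting

A class $\mathcal Q\subseteq\mathcal P$ is *forecastable* if there are Borel maps $y_{n,k}:\Xi^{k-1}\to\Delta$, $k\le n$, such that

$$\frac1n\sum_{k=1}^n\|y_{n,k}(\xi_{<k})-p_k\|\to0\qquad P\text{-a.s. for every }P\in\mathcal Q .$$

Put

$$J_\theta(p,p')=\tfrac12D_\theta(p)+\tfrac12D_\theta(p')-D_\theta\big(\tfrac{p+p'}2\big)\ \ge0 .$$

Call the heterogeneity *informative* if, for every $\theta_0$ and all distinct $p,p'\in B_{\theta_0}$, there is $\theta$ with $J_\theta(p,p')>0$. Proposition 4.1 verifies this strict convexity condition for Euclidean and 2-Wasserstein balls of moderate radius.

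**Theorem 3.2 (Existence criterion).** Let Assumption 2.1 hold, and let $\mathcal Q\subseteq\mathcal P$.

(a) If $\mathcal Q$ is forecastable, one scheme yields an optimal rule on $\mathcal Q$ for every decision problem.

(b) Let the heterogeneity be informative, and fix $\mathcal X$, $\ell$ and $r$. If a Pareto optimal rule on $\mathcal Q$ exists for every objective $g$, then $\mathcal Q$ is forecastable.

### 3.3 Schedules of finitely many sources

Fix $\theta_0$ and distinct sources $q_1,\dots,q_m\in B_{\theta_0}$. A *schedule* is a finite or infinite sequence $s$ in $\{1,\dots,m\}$. It generates the law $P_s=\bigotimes_kq_{s_k}$. For a non-empty closed shift-invariant set $\mathcal S$ of infinite schedules, let $\mathcal S_n$ be its set of words of length $n$. Its topological entropy is $\lim_n\frac1n\log|\mathcal S_n|$.

**Corollary 3.3 (Zero entropy).** Let Assumption 2.1 hold, and let $\mathcal Q=\{P_s:s\in\mathcal S\}$.

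(a) If $\mathcal S$ has zero entropy, the context rule is optimal on $\mathcal Q$ for every decision problem.

(b) If $\mathcal S$ has positive entropy and the heterogeneity is informative, then for all $\mathcal X$, $\ell$ and $r$ some objective admits no Pareto optimal rule on $\mathcal Q$.

For example, the context rule is optimal on all schedules that switch $o(n)$ times, by Theorem 2.6. In contrast, when $m\ge2$, the schedules whose switches are at least $L$ periods apart have positive entropy, however large $L$ is.

Even when no optimal rule exists, one can ask on how many schedules a rule certifies the level $t$. Let

$$\mathsf N_n(t)=\#\big\{s\in\{1,\dots,m\}^n:\ P_s(u_n\le t)\ge\tfrac12\big\}.$$

For $w$ in the probability simplex $\Delta_m$, let $H(w)$ be its Shannon entropy and let $A(w)=\sum_iw_iq_i$. With the convention $\sup\emptyset=-\infty$, define

$$\Psi(t)=\sup\Big\{\int H\,d\nu:\ \nu\in\mathcal M_1(\Delta_m),\ u^\star(\nu\circ A^{-1})\le t\Big\}.$$

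**Theorem 3.4 (Optimality over arbitrary schedules).** Let Assumption 2.1 hold, fix a decision problem, and let $t\in\mathbb R$.

(a) Every feasible rule satisfies $\limsup_n\frac1n\log\mathsf N_n(t)\le\Psi(t)$.

(b) The context rule satisfies $\liminf_n\frac1n\log\mathsf N_n(t')\ge\Psi(t)$ for all $t'>t$.

Thus the improvements in Theorem 3.1(b) cannot raise the exponent of the context rule at any continuity point of the monotone function $\Psi$. The formula for $\Psi$ resembles the image-size characterizations of Körner and Marton (1977).

## 4 Modeling Examples

### 4.1 Balls around a nominal distribution

In a *ball model*, $\Theta\subseteq\Delta$ is compact and $B_\theta=\{q\in\Delta:\rho(q,\theta)\le R\}$ with $R>0$. Either $\Xi$ is finite and $\rho$ is induced by a norm, or $\rho$ is the Wasserstein distance $W_\alpha$ of order $\alpha\in[1,\infty)$.

**Proposition 4.1.**

(a) Assumption 2.1 holds if $\Xi$ is finite, $\theta\mapsto B_\theta$ is Hausdorff continuous, and every $B_\theta$ contains a strictly positive vector. It also holds in every ball model.

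(b) A ball model is informative in each of the following cases:

- $\Xi$ is finite, $\rho$ is Euclidean, and $\Theta$ is convex with diameter at least $2R$;
- $\Xi\subseteq\mathbb R^d$ is a convex body with diameter greater than $2R$, $\rho=W_2$, and $\Theta=\Delta$.

**Proposition 4.2 (Non-existence for balls).** In a ball model, let $c(x,\theta)=\int h(x,\xi)\,\theta(d\xi)$ with $h$ continuous, and let $g=\mathsf{Regret}$. Suppose that some $\theta_0$ has the following properties:

- it has full support and lies in the interior of $\Theta$ relative to $\Delta$;
- $B_{\theta_0}\subseteq B_\theta$ only for $\theta=\theta_0$;
- no single decision minimizes $c(\cdot,\theta)$ for all $\theta$ in a neighborhood of $\theta_0$.

Then $\gamma>0$ for every $\ell$ and $r$. Hence no rule is Pareto optimal on $\mathcal P$.

For a norm on a finite alphabet, the second property holds whenever $B_{\theta_0}$ does not meet the boundary of the simplex.

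**Newsvendor problem.** Let $\Xi=\mathcal X=[0,1]$, $\Theta=\Delta$, $\rho=W_1$ and $R\le\frac14$. Let $h(x,\xi)=\kappa x-\min\{x,\xi\}$ with $\kappa\in(0,1)$, and let $\theta_0$ be uniform. For small $t\geq 0$, the unique optimal order under $(1-t)\theta_0+t\delta_0$ is $1-\kappa/(1-t)$, which gives the third property.

For the second property, let $f=\pm|\cdot-a|$ with $a\in[0,1]$. Moving the mass of $\theta_0$ away from $a$, or towards $a$, raises the integral of $f$ by exactly the transport cost. This is possible up to a cost of $(a^2+(1-a)^2)/2\ge R$. Thus $B_{\theta_0}\subseteq B_\theta$ implies $\int f\,d\theta_0+R\le\int f\,d\theta+R$ for both signs and all $a$, which forces $\theta=\theta_0$. Consequently, every feasible newsvendor rule is strictly dominated on $\mathcal P$.

### 4.2 Ignorable heterogeneity

Under covariate shift on a finite alphabet, the observation $(a,y)$ has probability $\theta(y\mid a)\,b(a)$, where $b$ is an arbitrary covariate law. If $\Theta$ is a compact set of strictly positive kernels, the heterogeneity is ignorable.

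The same holds for censored demand. Let the demand law $\theta$ range over a compact set of strictly positive vectors on $\{1,\dots,d\}$. Let the stock level $k\in\{1,\dots,d\}$ be drawn from an arbitrary law, independently of the current demand. For $i<d$, the record "demand equals $i$" has probability $\theta_i\Pr(k>i)$. The record "sold out at $i$" has probability $(\theta_i+\dots+\theta_d)\Pr(k=i)$.

In both examples the pooled rule is optimal among all measurable rules, however the covariates or stock levels react to the past.

### 4.3 Recovering consistency

Let $\Xi=\{0,1\}$, $\Theta=\mathcal X=[0,1]$ and $B_\theta=[\theta-R,\theta+R]\cap[0,1]$ with $0<R\le\frac38$. Squared loss has regret $g(x,\theta)=(x-\theta)^2$. Take $\ell^{-1}(y)=\beta y$ with $\beta\ge\frac32$.

Let $\theta_0=\frac12-\frac R3$, and let the sources repeat the pattern $\theta_0+R,\ \theta_0+R,\ \theta_0-R$. Then $\mu_n^P\to\mu=\frac23\delta_{\theta_0+R}+\frac13\delta_{\theta_0-R}$. Pinsker's inequality gives $\mathcal I_\theta(\mu)\ge\frac23(\theta-\theta_0)^2$, so

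$$G(\theta_0,\mu)=\beta r,\qquad G(x,\mu)\ge(x-\theta_0)^2+\beta r .$$

By Corollary 3.3 and Theorem 2.6(a), the context rule satisfies $X_n\to\theta_0$ and $u_n\to\beta r$.

The pooled frequency tends to $\frac12$, and by symmetry so does the pooled decision. Its consistency gap is $R^2/9$. Its limiting bound is at least $R^2+\beta r$, because $D_\theta(\frac12)=0$ at $\theta=\frac12\pm R$. Both rules satisfy the same constraint (1.1).

## 5 Proofs

### 5.1 Laplace principle and completeness

Let $C=\max_{\theta,p}D_\theta(p)$. Let $\mathcal E_\theta$ be the set of universally measurable $\varphi:\Xi\to[0,\infty]$ with $\int\varphi\,d q\le1$ for all $q\in B_\theta$. The entropy inequality $\int f\,dp\le\mathrm{KL}(p|q)+\log\int e^fdq$ gives

$$\int f\,dp\le D_\theta(p)\qquad\text{for all }p\in\Delta\text{ and all bounded }f\text{ with }e^f\in\mathcal E_\theta.\tag{5.1}$$

The next lemma shows that finitely many elements of $\mathcal E_\theta$ nearly dominate all the others.

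**Lemma 5.1.** For every $\varepsilon>0$ there is $K\in\mathbb N$ such that each $\theta$ admits a set $\mathcal F_\theta$ of at most $K$ bounded Borel functions with these properties:

(a) $e^f\in\mathcal E_\theta$ for all $f\in\mathcal F_\theta$;

(b) every $\varphi\in\mathcal E_\theta$ satisfies $\varphi\le e^{f+\varepsilon}$ everywhere for some $f\in\mathcal F_\theta$;

(c) $D_\theta(p)\le\varepsilon+\max_{f\in\mathcal F_\theta}\int f\,dp$ for all $p\in\Delta$.

*Proof.* Choose $\eta\in(0,1)$ with $3\eta-\log(1-\eta)\le\varepsilon$. By uniform continuity of $D$, there is a finite Borel partition of $\Xi$ such that $|D_\theta(p)-D_\theta(p')|\le\eta$ for all $\theta$ whenever $p$ and $p'$ give the same mass to each cell.

Let $\varphi\in\mathcal E_\theta$. Since $\max_{q\in B_\theta}q(\{y\})=e^{-D_\theta(\delta_y)}\ge e^{-C}$ for every $y$, we have $\varphi\le e^C$. Thus $f_1=\log((1-\eta)\varphi+\eta)$ takes values in $[\log\eta,C]$, and $e^{f_1}\in\mathcal E_\theta$.

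On each cell $E$, let $f_2$ equal $\sup_Ef_1$, rounded up to a multiple of $\eta$. Choose $y_E\in E$ with $f_2(y_E)\le f_1(y_E)+2\eta$. For $p\in\Delta$, put $p'=\sum_Ep(E)\delta_{y_E}$. By (5.1),

$$\int f_2\,dp\le\int f_1\,dp'+2\eta\le D_\theta(p')+2\eta\le D_\theta(p)+3\eta .$$

Given $q\in B_\theta$, apply this to the probability measure $p$ proportional to $e^{f_2}q$. We obtain

$$\log\int e^{f_2}dq=\int f_2\,dp-\mathrm{KL}(p|q)\le3\eta .$$

Hence $f=f_2-3\eta$ satisfies $e^f\in\mathcal E_\theta$ and $\varphi\le e^{f+\varepsilon}$. Let $\mathcal F_\theta$ consist of the functions obtained in this way. Their number is bounded in terms of $\eta$, $C$ and the partition. This proves (a) and (b).

For (c), use $\mathrm{KL}(p|q)=\sup_{f\in\mathcal C(\Xi)}\{\int f\,dp+1-\int e^fdq\}$. The expression in braces is continuous and concave in $f$, and continuous and affine in $q$. Put $b(f)=\max_{q\in B_\theta}\int e^fdq$. Since $B_\theta$ is compact and convex, Sion's minimax theorem gives

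$$D_\theta(p)=\sup_f\Big\{\int f\,dp+1-b(f)\Big\}\le\sup_f\int\big(f-\log b(f)\big)\,dp .$$

Now apply (b) to $e^f/b(f)\in\mathcal E_\theta$. ∎

**Proof of Theorem 2.3.** Take $K$ and $\mathcal F_\theta$ from Lemma 5.1.

(a) Applying Lemma 5.1(c) in each stratum gives

$$n\,\mathcal I_\theta(Z_n^\sigma)\le n\varepsilon+\max_{(f_1,\dots,f_M)\in\mathcal F_\theta^M}\ \sum_{k=1}^nf_{\sigma_k}(\xi_k).$$

Fix $(f_1,\dots,f_M)$ and $P\in\mathcal P_\theta$. Since $\sigma_k$ depends only on $\xi_{<k}$, we have $\mathbb E_P[e^{f_{\sigma_k}(\xi_k)}\mid\xi_{<k}]\le1$. Bounding the maximum of the exponentials by their sum therefore gives

$$\overline{\mathbb E}_\theta\big[e^{n\mathcal I_\theta(Z_n^\sigma)}\big]\le e^{n\varepsilon}K^M.$$

The claim follows from $F\le S(\sigma)+\mathcal I_\theta(Z_n^\sigma)$.

(b) The case $\Lambda=\infty$ is trivial. Every point of $\Xi^n$ has positive mass under some $P\in\mathcal P_\theta$, so $\Lambda=-\infty$ forces $F\equiv-\infty$. We may thus assume that $\Lambda$ is finite. Define

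$$V_n=e^{nF},\qquad V_{k-1}(\xi_{<k})=\sup_{q\in B_\theta}\int V_k(\xi_{<k},y)\,q(dy).$$

By Lemma A.1, these functions are upper semianalytic and $V_0\le e^{n\Lambda}$.

We label the strata by the elements of $\mathcal F_\theta$. We construct Borel maps $\sigma_k:\Xi^{k-1}\to\mathcal F_\theta$ such that $V_k\le Y_k$ everywhere, where

$$Y_0=e^{n\Lambda},\qquad Y_k=Y_{k-1}\,e^{f(\xi_k)+\varepsilon}\quad\text{on }\{\sigma_k=f\}.$$

Suppose this has been done up to $k-1$. For each history $\xi_{<k}$, the function $V_k(\xi_{<k},\cdot)/Y_{k-1}(\xi_{<k})$ belongs to $\mathcal E_\theta$. By Lemma 5.1(b), the sets

$$E_f=\big\{\xi_{<k}:\ V_k(\xi_{<k},y)>Y_{k-1}(\xi_{<k})\,e^{f(y)+\varepsilon}\text{ for some }y\big\},\qquad f\in\mathcal F_\theta,$$

have empty intersection. They are analytic, being projections of analytic sets. By Theorem A.2, they have Borel supersets $E_f'$ with empty intersection. Let $\sigma_k(\xi_{<k})$ be the first $f$, in a fixed order, with $\xi_{<k}\notin E'_f$. This completes the induction.

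Now take logarithms in $V_n\le Y_n$ and group the terms by stratum. By (5.1),

$$F\le\Lambda+\varepsilon+\sum_{f\in\mathcal F_\theta}\frac{N_f}n\int f\,d\hat p_f\le\Lambda+\varepsilon+\mathcal I_\theta(Z_n^\sigma).\qquad∎$$

**Proof of Theorem 2.4.** (a) By definition of $G$,

$$\ell\big(g(X^\star(z),\theta)-u^\star(z)\big)\le\mathcal I_\theta(z)-r\qquad\text{for all }z\text{ and }\theta.$$

Apply Theorem 2.3(a) with $F$ equal to the left side at $z=Z_n^\sigma$, so that $S(\sigma)\le-r$. Let $n\to\infty$ and then $\varepsilon\to0$.

(b) Choose $\eta>0$ such that $\ell^{-1}(y+2\eta)\le\ell^{-1}(y)+\varepsilon/2$ for all $y\in[-r,C-r]$. By uniform continuity, there is a finite set $\Theta_0\subseteq\Theta$ such that restricting the maximum in $G$ to $\Theta_0$ lowers $G$ by at most $\varepsilon/2$, uniformly on $\mathcal X\times\mathcal Z$.

For a feasible rule and large $n$, the function $F=\ell(g(X_n,\theta)-u_n)$ has $\Lambda\le-r+\eta$ for every $\theta\in\Theta_0$. Theorem 2.3(b), with tolerance $\eta$, gives stratifications $\sigma^\theta$ with $K$ strata such that

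$$\ell\big(g(X_n,\theta)-u_n\big)\le\mathcal I_\theta(Z_n^{\sigma^\theta})-r+2\eta\qquad\text{on }\Xi^n.$$

Their common refinement $\sigma$ has $M=K^{|\Theta_0|}$ strata and satisfies the same inequalities. Therefore

$$g(X_n,\theta)-\ell^{-1}(\mathcal I_\theta(Z_n^\sigma)-r)\le u_n+\varepsilon/2\qquad\text{for all }\theta\in\Theta_0,$$

which proves (2.1). The last assertion follows by letting $\varepsilon$ decrease sufficiently slowly with $n$. ∎

### 5.2 Optimality

Given an environment $P$ and a stratification $\sigma$, let $\tilde p_a$ be the average of $p_k$ over the times $k$ in stratum $a$. Summing over non-empty strata, put

$$\tilde Z_n^\sigma=\sum_a\frac{N_a}n\delta_{\tilde p_a},\qquad e_n^\sigma=\sum_a\frac{N_a}n\|\hat p_a-\tilde p_a\|,\qquad v_n^\sigma=\frac1n\sum_{k=1}^n\|p_k-\tilde p_{\sigma_k}\|.$$

**Lemma 5.2 (Calibration).**

(a) We have $\mathsf w(Z_n^\sigma,\tilde Z_n^\sigma)\le e_n^\sigma$, $\ \mathsf w(\tilde Z_n^\sigma,\mu_n^P)\le v_n^\sigma$, and $\mathcal I_\theta(\tilde Z_n^\sigma)\le\mathcal I_\theta(\mu_n^P)$ for all $\theta$.

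(b) If $\sigma$ has $M$ strata and $j\in\mathbb N$ satisfies $2^{2-j}\le\varepsilon$, then $P(e_n^\sigma>\varepsilon)\le j\,2^Me^{-n\varepsilon^2/32}$. In particular, $e_n^\sigma\to0$ almost surely along every scheme.

(c) If $y_1,\dots,y_n\in\Delta$ are constant on each stratum, then $v_n^\sigma\le\frac2n\sum_k\|y_k-p_k\|$.

*Proof.* Part (a) follows from the natural couplings and Jensen's inequality.

For (b), write $ne_n^\sigma=\sum_i2^{-i}T_i$, where

$$T_i=\max_{b\in\{-1,1\}^M}\sum_{k=1}^nb_{\sigma_k}\Big(\chi_i(\xi_k)-\int\chi_i\,dp_k\Big)\le2n .$$

If $e_n^\sigma>\varepsilon$, then $T_i>n\varepsilon/2$ for some $i\le j$. For fixed $i$ and $b$, the summands are martingale differences bounded by $2$. Azuma's inequality and a union bound give the estimate. It is summable in $n$ when $M=o(n)$.

For (c), use the triangle inequality. The distance from $\tilde p_a$ to the common value of $y_k$ on stratum $a$ is at most the average of $\|y_k-p_k\|$ over that stratum. ∎

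**Proof of Theorem 2.6(a) and Theorem 3.2(a).** Given a feasible rule, take a scheme from Theorem 2.4(b). By Lemma 5.2 and uniform continuity of $G$, almost surely

$$u_n\ge G(X_n,Z_n^\sigma)-o(1)=G(X_n,\tilde Z_n^\sigma)-o(1)\ge G(X_n,\mu_n^P)-o(1).$$

Since $G(X_n,\mu_n^P)\ge u^\star(\mu_n^P)$, this proves the lower bound.

Now let $y_{n,k}$ forecast a class $\mathcal Q$. Choose finite Borel partitions of $\Delta$ with $o(n)$ cells and vanishing mesh, and let $\sigma_k$ be the cell containing $y_{n,k}$. Lemma 5.2(c), applied to representatives of the cells, gives $v_n^\sigma\to0$ almost surely under each $P\in\mathcal Q$. Thus $u^\star(Z_n^\sigma)-u^\star(\mu_n^P)\to0$, and the lower bound shows that this stratified rule is optimal on $\mathcal Q$. A single environment is forecast by $y_{n,k}=p_k$, which proves the attainment claim in Theorem 2.6(a). ∎

**Proof of Theorem 2.6(b) and (c).** Let $[y]_j$ be a fixed representative of the cell of $\Pi_j$ that contains $y$. Then $\omega_j=\sup_y\|\delta_y-\delta_{[y]_j}\|\to0$.

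A *context forecast of order $j$* has the form $y_k^j=\psi_j([\xi_{k-j}]_j,\dots,[\xi_{k-1}]_j)\in\Delta$ for $k>j$, and is arbitrary for $k\le j$. When $j_n\ge j$, it is constant on the strata of $\sigma^\circ$ after its first $j_n=o(n)$ values have been changed. By Lemma 5.2, it therefore suffices to find context forecasts with

$$\inf_j\ \limsup_{n\to\infty}\frac1n\sum_{k=1}^n\|y_k^j-p_k\|=0\qquad P\text{-a.s.}\tag{5.2}$$

*Stationary environments.* Pass to the two-sided extension, with shift $T$ and invariant $\sigma$-field $\mathcal J$. Consider three conditional laws of $\xi_0$:

- $\pi$, given the whole past;
- $\pi_i$, given the last $i$ observations;
- $\pi_j'$, given the $\Pi_j$-cells of the last $j$ observations.

Martingale convergence, applied to each test function in the norm, gives $\pi_i\to\pi$ and $\pi_j'\to\pi$ almost surely. Hence the bounded variables $U_j=\sup_{i\ge j}\|\pi_i-\pi'_j\|$ satisfy $\mathbb E U_j\to0$.

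Take $y_k^j=\pi'_j\circ T^k$. Since $p_k=\pi_{k-1}\circ T^k$, we have $\|y_k^j-p_k\|\le U_j\circ T^k$ for $k>j$. By Birkhoff's theorem, the left side of (5.2) is at most $\inf_j\mathbb E[U_j\mid\mathcal J]$, which vanishes almost surely.

Also $\|p_k-\pi\circ T^k\|\le2U_j\circ T^k$ for $k>j$. The same argument gives $\frac1n\sum_k\|p_k-\pi\circ T^k\|\to0$. Part (c) now follows from Birkhoff's theorem for the sequence $\pi\circ T^k$.

*Slowly drifting environments.* Take $y_k^j=\frac1j\sum_{i=1}^j\delta_{[\xi_{k-i}]_j}$. Then

$$\|y_k^j-p_k\|\le\omega_j+\frac1j\sum_{i=1}^j\|p_{k-i}-p_k\|+U'_k,\qquad U'_k=\Big\|\frac1j\sum_{i=1}^j(\delta_{\xi_{k-i}}-p_{k-i})\Big\| .$$

For fixed $j$, the time average of the middle term tends to zero by slow drift. The variable $U'_k$ is a bounded function of $\xi_{<k}$, and orthogonality of martingale differences gives $\mathbb E[U'_k\mid\xi_{<k-j}]\le j^{-1/2}$. Apply the strong law for bounded martingale differences on each residue class modulo $j$. It shows that the limit superior in (5.2) is at most $\omega_j+j^{-1/2}$. ∎

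### 5.3 Existence and non-existence

**Lemma 5.3.** Given two feasible rules, the rule that follows whichever reports the smaller bound is feasible. For a feasible rule and $\mathcal Q\subseteq\mathcal P$, the following are equivalent:

(i) it is Pareto optimal on $\mathcal Q$;

(ii) it is optimal on $\mathcal Q$;

(iii) $u_n-u^\star(\mu_n^P)\to0$ almost surely for every $P\in\mathcal Q$.

*Proof.* For the combined rule, the exponential in (1.1) is at most the sum of the two original exponentials. This gives feasibility. If $u$ is Pareto optimal and $u'$ is feasible, then $u\wedge u'\preceq_{\mathcal Q}u$, and therefore $u\preceq_{\mathcal Q}u\wedge u'\preceq_{\mathcal Q}u'$. So (i) implies (ii), and the converse is immediate. The equivalence of (ii) and (iii) follows from Theorem 2.6(a). ∎

We use the following version of Bryc's inversion formula. Write $u_g^\star$ for the bound associated with an objective $g\in\mathcal C(\Theta)$ that does not depend on $x$. Then

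$$u_g^\star(z')\le u_g^\star(z)\ \text{ for a dense set of }g\quad\Longrightarrow\quad\mathcal I_\theta(z)\le\mathcal I_\theta(z')\ \text{ for all }\theta.\tag{5.3}$$

Indeed, $u_g^\star$ is 1-Lipschitz in $g$, so the hypothesis extends to all $g$. The choice $g(\theta)=\ell^{-1}(\mathcal I_\theta(z)-r)$ gives $u_g^\star(z')\le u_g^\star(z)=0$, which is the conclusion.

**Lemma 5.4 (Common density).** Suppose that $J_\theta(p,p')=0$, and let $q,q'\in B_\theta$ attain $D_\theta(p)$ and $D_\theta(p')$. Then there is a Borel function $L\ge0$ with $p=Lq$ and $p'=Lq'$.

*Proof.* Let $L=d(p+p')/d(q+q')$. Regard $(\frac p2,\frac{p'}2)$ and $(\frac{Lq}2,\frac{Lq'}2)$ as probability measures on two disjoint copies of $\Xi$. Their relative entropy equals

$$\tfrac12\mathrm{KL}(p|q)+\tfrac12\mathrm{KL}(p'|q')-\mathrm{KL}\Big(\frac{p+p'}2\,\Big|\,\frac{q+q'}2\Big)\le J_\theta(p,p')=0 .$$

Hence the two measures coincide. ∎

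**Proof of Theorem 3.1.** (a) Let $P\in\mathcal P_\theta$, so that $\mu_n^P\in\mathcal M_1(B_\theta)$ almost surely. With one stratum, $\tilde Z_n^\sigma$ is the point mass at the barycenter of $\mu_n^P$. If $\gamma=0$, then $u^\star(\tilde Z_n^\sigma)=u^\star(\mu_n^P)$. Lemmas 5.2 and 5.3 give the claim.

(b) Choose $\theta$ and $z\in\mathcal M_1(B_\theta)$ with $u^\star(\delta_{\bar z})-u^\star(z)\ge\gamma'$. Draw sources $q_1,q_2,\dots$ independently from $z$. The average of the laws $\bigotimes_kq_k$ is $\bar z^{\otimes\mathbb N}\in\mathcal P_\theta$. Under this i.i.d. law, Theorem 2.6(a) gives $\liminf_nu_n\ge u^\star(\delta_{\bar z})$ almost surely.

By Fubini's theorem and the strong law, there is a realization $(q_k)$ with two properties. The same inequality holds almost surely under $P=\bigotimes_kq_k$, and $\mu_n^P\to z$. By Theorem 2.6(a), some feasible rule has a bound that converges to $u^\star(z)$ under this $P$. Combine it with $(X,u)$ as in Lemma 5.3.

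(c) By (5.3) and Jensen's inequality, $\gamma=0$ for all $g$ if and only if $\mathcal I_\theta(z)=D_\theta(\bar z)$ for all $\theta,\theta'$ and all $z\in\mathcal M_1(B_{\theta'})$. Equivalently, every $D_\theta$ is affine on every $B_{\theta'}$.

Suppose the heterogeneity is ignorable, and put $f=\log(L_{\theta'}/L_\theta)$. Then $\int e^fdq=1$ for all $q\in B_\theta$. For $p=L_{\theta'}b\in B_{\theta'}$, inequality (5.1) gives

$$\int f\,dp\le D_\theta(p)\le\mathrm{KL}(p\,|\,L_\theta b)=\int f\,dp .$$

So $D_\theta$ is affine on $B_{\theta'}$.

Conversely, assume affinity and fix $\theta,\theta'$. Take a strictly positive $p\in B_{\theta'}$ and a minimizer $q\in B_\theta$ for $D_\theta(p)$. Then $q$ is strictly positive. For any $p'\in B_{\theta'}$, the density in Lemma 5.4 must equal $L=p/q$. Hence $B_{\theta'}\subseteq LB_\theta$. By symmetry, $B_\theta\subseteq L'B_{\theta'}$ for some strictly positive $L'$.

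Multiplication by $v=1/(LL')$ therefore maps $B_{\theta'}$ into itself. Thus $vp$ and $v^2p$ are probability vectors, so $v$ has mean one and variance zero under $p$. It follows that $LL'=1$ and $B_{\theta'}=LB_\theta$. Keeping $\theta$ fixed and setting $\mathsf B=B_\theta$ gives ignorability. ∎

**Proof of Theorem 3.2(b).** *Step 1: one scheme for all objectives.* Let $(g_i)$ be dense in $\mathcal C(\Theta)$. By Lemma 5.3 and Theorem 2.4(b), for each $i$ there is a scheme $\sigma^i$ with at most $\log(n+2)$ strata such that

$$\limsup_{n\to\infty}\big(u_{g_i}^\star(Z_n^{\sigma^i})-u_{g_i}^\star(\mu_n^P)\big)\le0\qquad P\text{-a.s. for all }P\in\mathcal Q.\tag{5.4}$$

At sample size $n$, let $\sigma$ be the common refinement of $\sigma^1,\dots,\sigma^{i_n}$. Let $i_n\to\infty$ so slowly that $\sigma$ has $M_n\le n^{1/4}$ strata. Refinement can only lower $u^\star$, so $\sigma$ satisfies (5.4) for every $i$.

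*Step 2: the strata are homogeneous.* Fix $P\in\mathcal Q\cap\mathcal P_{\theta_0}$. Work on the almost sure event where all $p_k$ lie in $B_{\theta_0}$, $e_n^\sigma\to0$, and (5.4) holds for $\sigma$ and all $i$. Let $\lambda$ be a limit point of

$$\lambda_n=\frac1n\sum_{k=1}^n\delta_{(p_k,\,\tilde p_{\sigma_k})}\in\mathcal M_1(B_{\theta_0}\times B_{\theta_0}).$$

Its marginals $z$ and $z'$ are the corresponding limits of $\mu_n^P$ and $\tilde Z_n^\sigma$. By (5.4) and (5.3), $\mathcal I_\theta(z)\le\mathcal I_\theta(z')$ for all $\theta$.

Within stratum $a$, the midpoints $(p_k+\tilde p_a)/2$ average to $\tilde p_a$. Jensen's inequality therefore gives

$$\int J_\theta\,d\lambda_n\le\tfrac12\big(\mathcal I_\theta(\mu_n^P)-\mathcal I_\theta(\tilde Z_n^\sigma)\big).$$

Hence $\int J_\theta\,d\lambda=0$, and every $J_\theta$ vanishes on the support of $\lambda$. Since the heterogeneity is informative, this support lies in the diagonal. As $\lambda$ was an arbitrary limit point, $v_n^\sigma\to0$.

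*Step 3: the forecaster.* Split the visits to each stratum into consecutive batches of size $b_n=\lceil\sqrt n\,\rceil$, of which the last may be incomplete. The pair consisting of the stratum and the batch number is determined by the past. It defines a scheme $\tau$, since it takes at most $M_n\lceil n/b_n\rceil=o(n)$ values.

Let $y_{n,k}$ be the empirical measure of the preceding batch in stratum $\sigma_k$. During first batches, use a fixed element of $\Delta$. If $\hat p$ and $\tilde p$ denote the empirical measure and the average conditional law of the preceding batch, then

$$\|y_{n,k}-p_k\|\le\|\hat p-\tilde p\|+\|\tilde p-\tilde p_{\sigma_k}\|+\|\tilde p_{\sigma_k}-p_k\| .$$

Each complete batch is used for at most $b_n$ forecasts. Summing over $k$ gives

$$\frac1n\sum_{k=1}^n\|y_{n,k}-p_k\|\le e_n^\tau+2v_n^\sigma+\frac{2M_nb_n}n\longrightarrow0\qquad P\text{-a.s.}$$

The forecaster does not depend on $P$, so $\mathcal Q$ is forecastable. ∎

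**Proof of Corollary 3.3.** (a) We verify (5.2) for $P_s$ with $s\in\mathcal S$. Fix $j$, and let $q_i'$ be the image of $q_i$ under $[\cdot]_j$. Consider the uniform mixture of the laws $\bigotimes_{i\le j}q'_{w_i}$ over $w\in\mathcal S_j$, and let $\psi^1,\dots,\psi^j$ be its successive conditional laws.

Each component has relative entropy at most $\log|\mathcal S_j|$ with respect to the mixture. The chain rule, Pinsker's inequality and Jensen's inequality give, for every $w\in\mathcal S_j$,

$$\frac1j\sum_{i=1}^j\mathbb E_{P_w}\big\|\psi^i([\xi_1]_j,\dots,[\xi_{i-1}]_j)-q_{w_i}\big\|\le\varepsilon_j:=\omega_j+\sqrt{\tfrac2j\log|\mathcal S_j|}.$$

Set $y_k^j=\frac1j\sum_{i=1}^j\psi^i([\xi_{k-i+1}]_j,\dots,[\xi_{k-1}]_j)$. Every window of length $j$ in $s$ belongs to $\mathcal S_j$. Summing the last display over these windows gives $\sum_{k\le n}\mathbb E\|y_k^j-p_k\|\le n\varepsilon_j+O(j)$.

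The errors $\|y_k^j-p_k\|$ are bounded, and they are independent along each residue class modulo $j$. By the strong law, the limit superior in (5.2) is at most $\varepsilon_j$. Zero entropy gives $\varepsilon_j\to0$.

(b) By Theorem 3.2(b), it suffices to show that $\mathcal Q$ is not forecastable. By the variational principle, $\mathcal S$ supports a stationary law with entropy rate $h_0>0$. Draw $s$ from this law, and then draw $\xi$ from $P_s$.

Suppose that $y_{n,k}$ forecasts $\mathcal Q$, and let $\hat s_{n,k}$ be the index of a source nearest to $y_{n,k}$. The sources are distinct, so $\frac1n\sum_k\Pr(\hat s_{n,k}\ne s_k)\to0$. Fano's inequality then gives $\frac1n\sum_kH(s_k\mid\hat s_{n,k})\to0$. However, $\xi_{<k}$ and $s_k$ are conditionally independent given $s_{<k}$. Thus $H(s_k\mid\hat s_{n,k})\ge H(s_k\mid s_{<k})\ge h_0$, a contradiction. ∎

**Proof of Theorem 3.4.** (a) Fix $\varepsilon>0$. For large $n$, take $\sigma$ with $M$ strata satisfying (2.1). For a schedule $s$ and data $\xi$, let $w^a\in\Delta_m$ be the empirical distribution of the labels $s_k$ in stratum $a$, with a fixed value for empty strata. Put $\nu_n=\sum_a\frac{N_a}n\delta_{w^a}$. Under $P_s$ we have $\tilde Z_n^\sigma=\nu_n\circ A^{-1}$.

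By Lemma 5.2(b), for large $n$ and uniformly in $s$,

$$P_s\big(|u^\star(Z_n^\sigma)-u^\star(\tilde Z_n^\sigma)|\le\varepsilon\big)\ge\tfrac34 .$$

If $s$ is counted by $\mathsf N_n(t)$, then $u^\star(\nu_n\circ A^{-1})\le t+2\varepsilon$ with probability at least $\frac14$. On that event, $\int H\,d\nu_n\le\Psi(t+2\varepsilon)$.

For any fixed $v^1,\dots,v^M\in\Delta_m$, summing and integrating backwards from time $n$ gives

$$\sum_s\mathbb E_{P_s}\prod_{k=1}^nv^{\sigma_k}(s_k)=1 .$$

The array $(w^a)$ takes at most $(n+1)^{mM}$ values, and $\prod_kw^{\sigma_k}(s_k)=\exp(-n\int H\,d\nu_n)$. Therefore

$$\sum_s\mathbb E_{P_s}\exp\Big(-n\int H\,d\nu_n\Big)\le(n+1)^{mM},$$

and so $\mathsf N_n(t)\le4(n+1)^{mM}e^{n\Psi(t+2\varepsilon)}$. By compactness of $\mathcal M_1(\Delta_m)$, the function $\Psi$ is right-continuous. Let $n\to\infty$ and then $\varepsilon\to0$.

(b) Let $\nu$ satisfy $u^\star(\nu\circ A^{-1})\le t$. Take a sequence in $\Delta_m$ whose empirical measures converge to $\nu$, and repeat its $i$th term $i$ times. The resulting sequence $(w^k)$ changes $O(\sqrt n)$ times before time $n$. By summation by parts, its empirical measures also converge to $\nu$.

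Draw the labels $s_k$ independently from $w^k$. The data then have law $\bigotimes_kA(w^k)$, which is slowly drifting. By Theorem 2.6(b), the context rule satisfies $u_n\to u^\star(\nu\circ A^{-1})<t'$. By Markov's inequality, the schedules counted by $\mathsf N_n(t')$ have total probability tending to one.

The variables $-\log w^k(s_k)$ are independent with uniformly bounded variances, so their average converges in probability to $\int H\,d\nu$. Thus, for every $\varepsilon>0$, the schedules of individual probability at most $\exp(-n(\int H\,d\nu-\varepsilon))$ also have total probability tending to one. Hence $\mathsf N_n(t')\ge\frac12\exp(n(\int H\,d\nu-\varepsilon))$ for large $n$. Let $\varepsilon\to0$ and take the supremum over $\nu$. ∎

**Proof of Proposition 4.2.** We first show that $J_\theta\equiv0$ on $B_{\theta_0}\times B_{\theta_0}$ implies $\theta=\theta_0$. Let $\rho(p,\theta_0)<R$, and let $q\in B_\theta$ attain $D_\theta(p)$. For small $t>0$, the measure $p'=(1-t)p+tq$ lies in $B_{\theta_0}$. Lemma 5.4 gives $p=Lq$ and $p'=Lq'$. Since $tq\le Lq'$, we have $L>0$ $q$-almost everywhere, and

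$$1\ge\int_{\{L>0\}}L^{-1}dp'=1-t+t\int L^{-1}dq .$$

As $\int L\,dq=1$, the equality case of Jensen's inequality gives $L=1$ $q$-almost everywhere. So $p=q\in B_\theta$. Such $p$ are dense in $B_{\theta_0}$. Hence $B_{\theta_0}\subseteq B_\theta$, and $\theta=\theta_0$.

Choose $z\in\mathcal Z$ with support $B_{\theta_0}$ and with so much mass at $\theta_0$ that $\rho(\bar z,\theta_0)<R$. Then $D_\theta(\bar z)=0$ on a neighborhood $U\subseteq\Theta$ of $\theta_0$ in $\Delta$. For $\theta\ne\theta_0$, Jensen's inequality and the first step give

$$\mathcal I_\theta(z)-D_\theta(\bar z)\ge\int J_\theta\,d(z\otimes z)>0.\tag{5.5}$$

Suppose that $\gamma=0$, and let $x=X^\star(\delta_{\bar z})$. Then $G(x,z)\ge u^\star(z)=G(x,\delta_{\bar z})$. By (5.5), the maximum defining $G(x,z)$ must be attained at $\theta_0$. Comparing it with the terms $\theta\in U$ in $G(x,\delta_{\bar z})$ gives $\mathsf{Regret}(x,\theta)\le\mathsf{Regret}(x,\theta_0)$ on $U$.

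Let $x_0$ minimize $c(\cdot,\theta_0)$, and put $f=h(x,\cdot)-h(x_0,\cdot)$. The last inequality reads

$$\mathsf{Regret}(x_0,\theta)+\int f\,d\theta\le\int f\,d\theta_0,\qquad\theta\in U .$$

Taking $\theta=(1-t)\theta_0+t\delta_y$ with small $t>0$ shows that $f(y)\le\int f\,d\theta_0$ for all $y$. Since $\theta_0$ has full support, $f$ is constant. Thus $\mathsf{Regret}(x_0,\cdot)=0$ on $U$, contrary to the hypothesis. ∎

## Appendix

A function $V$ is *upper semianalytic* if all sets $\{V>a\}$ are analytic. Such functions are universally measurable. The next lemma is the standard dynamic programming inequality; see also Lacker (2020). For finite $\Xi$, no measurability question arises.

**Lemma A.1.** Let $V_n:\Xi^n\to[0,\infty)$ be Borel, and define $V_{n-1},\dots,V_0$ as in the proof of Theorem 2.3(b). Then every $V_k$ is upper semianalytic, and $V_0\le\overline{\mathbb E}_\theta[V_n]$.

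*Proof.* Integration against a Borel kernel and partial suprema preserve upper semianalyticity. A finite partial supremum also admits a universally measurable $\eta$-optimal selector for every $\eta>0$ (Bertsekas and Shreve 1978, Propositions 7.47, 7.48 and 7.50).

If $V_n$ is bounded, use these selectors as successive conditional laws, followed by a fixed element of $B_\theta$. They define $P\in\mathcal P_\theta$ with $\mathbb E_PV_n\ge V_0-n\eta$. In general, apply this to $V_n\wedge b$ and let $b\to\infty$. Increasing limits commute with the integrals and suprema in the recursion. ∎

**Theorem A.2 (Novikov separation; Kechris 1995, Theorem 28.5).** In a Polish space, every finite or countable family of analytic sets with empty intersection has Borel supersets with empty intersection.

**Proof of Proposition 4.1.** (a) Consider first the finite case. The strictly positive vectors make $D$ finite. Lower semicontinuity follows from that of $\mathrm{KL}$ and compactness of the graph of $\theta\mapsto B_\theta$.

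For upper semicontinuity, let $(\theta_n,p_n)\to(\theta,p)$. Let $q$ attain $D_\theta(p)$, let $q^+\in B_\theta$ be strictly positive, and let $t\in(0,1)$. The strictly positive vector $(1-t)q+tq^+$ is a limit of elements of $B_{\theta_n}$. Therefore

$$\limsup_nD_{\theta_n}(p_n)\le\mathrm{KL}\big(p\,|\,(1-t)q+tq^+\big)\le D_\theta(p)-\log(1-t).$$

Let $t\to0$. Norm balls satisfy the hypotheses of this case. Mixing the center with a little of the uniform law gives a strictly positive vector, and shrinking towards the center gives Hausdorff continuity.

For Wasserstein balls, $tp+(1-t)\theta\in B_\theta$ for some $t>0$ independent of $p$ and $\theta$. Thus $D_\theta(p)\le-\log t$.

To prove continuity, let $q$ attain $D_\theta(p)$, and let $f$ be the density with respect to $p$ of the absolutely continuous part of $q$. Then $D_\theta(p)=-\int\log f\,dp$. Fix $b>0$ and another pair $(\theta',p')$. Let $\mathsf K$ be an optimal transport kernel from $p$ to $p'$, and put

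$$q_b=(f\wedge b)\,p,\qquad q'=q_b\mathsf K+(q-q_b).$$

Then

$$W_\alpha(q',\theta')\le R':=R+b^{1/\alpha}W_\alpha(p,p')+W_\alpha(\theta,\theta').$$

Since $q'\ge q_b\mathsf K$, the data processing inequality gives

$$\mathrm{KL}(p'|q')\le-\int\log(f\wedge b)\,dp=D_\theta(p)+\int\log^+(f/b)\,dp\le D_\theta(p)+\frac1b .$$

With $t=(R/R')^\alpha$, the measure $tq'+(1-t)\theta'$ lies in $B_{\theta'}$. Hence

$$D_{\theta'}(p')\le D_\theta(p)+\frac1b+\alpha\log\frac{R'}R .$$

Choosing $b$ large and exchanging the two pairs proves uniform continuity.

(b) Let $p\ne p'$ lie in $B_{\theta_0}$, and let $\bar p=(p+p')/2$. It suffices to find $\theta$ such that $B_\theta$ contains $\bar p$ but not both $p$ and $p'$.

In the Euclidean case, $\rho(\bar p,\theta_0)\le R$, and some point of $\Theta$ is at distance at least $R$ from $\bar p$. By convexity, some $\theta\in\Theta$ is at distance exactly $R$. Strict convexity of the Euclidean ball gives the claim.

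In the Wasserstein case, the absolutely continuous measures form a dense convex subset of $\Delta$. It contains points at distance less than $R$ and more than $R$ from $\bar p$, and hence some $\theta$ with $W_2(\bar p,\theta)=R$. Suppose that $p,p'\in B_\theta$. Then the average of the optimal plans from $\theta$ to $p$ and to $p'$ is an optimal plan from $\theta$ to $\bar p$. By Brenier (1991), an optimal quadratic-cost plan with absolutely continuous first marginal is induced by a map. Both plans are therefore induced by that map, so $p=p'$, a contradiction. ∎
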